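\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\I{\mathcal{I}_N}
\newcommand\PN{\mathcal{P}_N}
\newcommand\BN{\mathcal{B}_N}

\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Sharp bounds on the flashing effect in periodic resource allocation: application to microalgal mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider $N$ layers with stable scalar linear dynamics and a linear benefit, whose contents are rearranged by a fixed permutation after each period $T$.
Let $G(T)$ be the mean gain of the best permutation over the absence of mixing.
Simulations of algal raceways suggest a flashing effect, namely that $G$ increases when $T$ decreases.
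We determine how much of this effect follows from the structure of the problem.
Dividing $T$ by $\rho>1$ multiplies $G$ by a factor between $1/\lceil\rho\rceil$ and $\rho$.
In the limit of many layers sampled from a fixed Riemann integrable profile, the lower bound becomes $\rho/\lceil\rho\rceil$.
Over the class of all systems, respectively all profiles, these constants are optimal for every $\rho$.
Hence, in this limit, a speed-up is harmless for all profiles if and only if its ratio is an integer, and a small speed-up can destroy almost half of the gain.
As a first step, we prove that the relaxation of the problem to bistochastic matrices is exact, although it can have non-global local maxima.
Finally, we show that the flashing effect fails for short laps in the reduced Han model, whenever the median layer is light-limited and grows more slowly than the fully stirred pond.
\end{abstract}

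\paragraph{Keywords:}
Resource Allocation, Periodic Control, Flashing Effect, Permutation, Bistochastic Matrix, Majorization, Microalgae Production.

\section{Introduction}

When resources are redistributed periodically among activities which keep a memory of their past, the frequency of the redistribution is a design parameter.
Its influence has mostly been studied for a single activity driven by a periodic signal.
For some flow models, it is known that a periodic input cannot outperform the constant input with the same mean~\cite{Sadeghi2019,Massas2026}.
For photosynthesis models, the high frequency limit of light/dark cycles is identified in~\cite{Papacek2007}, and signals alternating between two light levels are analysed in~\cite{Fierro2023}.
In this context, the improvement of growth by a faster alternation is called the \emph{flashing effect}, see, e.g.,~\cite{Lamare2019}.

Bernard, Lu and Salomon~\cite{BLS,BLS2} introduced a problem in which many activities compete for the resources.
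A pond is divided into $N$ layers, the state of each layer follows a linear equation during a lap of duration $T$, and a mixing device then permutes the layers.
They look for the best permutation for a given $T$, propose an explicit approximation of it, and give a condition under which the approximation is exact.
They also observe numerically that the optimal growth rate improves when $T$ decreases.
There is no obvious reason for this.
The best permutation changes with $T$, and a fast device cannot imitate a slow one, since it applies the same permutation at every lap.

This leads us to the following problem:
\textit{If the laps are made $\rho$ times shorter and the permutation is optimized again, by how much can the gain due to mixing change?}
We solve it for the general class of linear systems of~\cite{BLS}.
The optimal gain per unit time $G$ satisfies
\[
\frac{1}{\lceil\rho\rceil}\,G(T)\le G(T/\rho)\le\rho\,G(T),\qquad \rho>1.
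\]
If the layers discretize a Riemann integrable profile with rates bounded away from zero, the optimal gain per layer has a limit $G_\infty$ as $N\to+\infty$, and
\[
\frac{\rho}{\lceil\rho\rceil}\,G_\infty(T)\le G_\infty(T/\rho)\le\rho\,G_\infty(T).
\]
None of the four constants can be improved, whatever $\rho$ is.
For instance, doubling the speed can almost halve the gain of a three-layer system, whereas it never decreases $G_\infty$.
An acceleration by $1\%$ can almost halve either of them.

The proofs use the extension of the objective to bistochastic matrices.
It was conjectured in~\cite[Remark~2]{BLS} that this extension has non-global local maxima.
We confirm this by an example, and we prove that its global maximum is nevertheless always attained at a permutation matrix.

The systems showing that the lower bounds are optimal are not of biological origin.
We therefore also examine the reduced Han model used in~\cite{BLS}.
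We show that its optimal growth rate is strictly \emph{increasing} in $T$ near $T=0$, provided that the median layer is light-limited and grows more slowly than the fully stirred pond.
These conditions hold for parameters in the range considered in~\cite{BLS}.

To our knowledge, the dependence of the optimal value on $T$ had only been explored numerically.
Some of our tools are borrowed from other fields.
The monotonicity of the solution of a linear system along a rank-one perturbation is a classical device for systems with interval coefficients.
The decomposition in Lemma~\ref{lem:forest} is a variant of the rainflow counting of fatigue analysis~\cite{Matsuishi1968}.
The partition problem that appears as $T\to0$ is the deterministic version of the disclosure problem of Rayo and Segal~\cite{Rayo2010}, and we use their observation that optimal groups have ordered barycentres.

Section~\ref{sec:model} deals with general systems.
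The gain is defined in Subsection~\ref{sec:gain} and the relaxation is studied in Subsection~\ref{sec:relax}.
After two combinatorial lemmas in Subsection~\ref{sec:tech}, the sharp bounds are proved in Subsections~\ref{sec:fixed} and~\ref{sec:fine}.
Subsection~\ref{sec:short} describes short periods.
Section~\ref{sec:algae} concerns the Han model, and Section~\ref{sec:conclusion} mentions some open questions.

\textbf{Notation.}
We write $\I$ for the identity matrix, $\PN$ for the set of permutation matrices and $\BN$ for the set of bistochastic matrices of size $N$.
The matrix $P$ of a permutation $\sigma$ acts by $(Py)_{\sigma(n)}=y_n$.
The scalar product of $\R^N$ is $\langle\cdot,\cdot\rangle$.
We denote by $\#E$ the number of elements of a finite set $E$ and by $|Q|$ the Lebesgue measure of $Q\subset\R$.
Intervals sharing only an endpoint are regarded as disjoint.

\section{Description of the problem and influence of the period}\label{sec:model}

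A \emph{system} consists of $N$ triples $(a_n,b_n,w_n)\in(0,+\infty)\times\R^2$, called layers.
While an activity is in layer $n$, its state $X$ satisfies
\begin{equation}\label{eq:ode}
\dot X=-a_nX+b_n
\end{equation}
and it produces a benefit $w_nX$ per unit time.
After each period $T$, the activity of layer $n$ is moved to layer $\sigma(n)$.
We set
\[
c_n:=\frac{b_n}{a_n},\quad p_n:=\frac{w_n}{a_n},\quad d_n:=e^{-a_nT},\quad v_n:=(1-d_n)c_n,\quad u_n:=(1-d_n)p_n,
\]
and $D:=\mathrm{diag}(d_1,\ldots,d_N)$.

\subsection{Periodic regime and optimal gain}\label{sec:gain}

Let $x_n$ and $y_n$ be the states in layer $n$ at the beginning and at the end of a period.
As in~\cite{BLS}, we work in the periodic regime
\begin{equation}\label{eq:per}
y=Dx+v,\qquad x=Py,
\end{equation}
which exists and is unique because $PD$ is a contraction for the maximum norm.
On each cycle of $\sigma$, the states lie between the smallest and the largest $c_n$ of that cycle.
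Indeed, the largest $y_n$ of the cycle satisfies $y_n\ge x_n$, hence $y_n\le c_n$, and the smallest is treated likewise.

By~\eqref{eq:ode}, the benefit of layer $n$ over one period is $w_nc_nT+p_n(x_n-y_n)$.
The mean benefit is therefore
\[
J_{av}(P,T)=\sum_{n=1}^Nw_nc_n+\frac{W(P,T)}{T},\qquad W(P,T):=\langle p,x-y\rangle .
\]
Note that $W(P,T)=\langle u,x\rangle-\langle p,v\rangle=J(P)-J(\I)$, where
\begin{equation}\label{eq:J}
J(P):=\langle u,(\I-PD)^{-1}Pv\rangle
\end{equation}
is the objective function of~\cite{BLS}.
The optimal gains per period and per unit time are
\[
W(T):=\max_{P\in\PN}W(P,T)\ge0,\qquad G(T):=\frac{W(T)}{T}.
\]
The flashing effect is the property that $G$ is non-increasing.

\subsection{Relaxation to bistochastic matrices}\label{sec:relax}

Formula~\eqref{eq:J} makes sense for every $B\in\BN$, since $BD$ is still a contraction.
It then describes a device which blends the layers.
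Call \emph{elementary} a matrix $(1-t)\I+tP$, where $t\in[0,1]$ and $P$ is the matrix of a transposition.
By the theorem of Hardy, Littlewood and P\'olya~\cite[2.B.1, 2.B.2 and 4.B.1]{Marshall2011}, the following properties of $x,y\in\R^N$ are equivalent:
\begin{itemize}
\item $\sum_n\varphi(x_n)\le\sum_n\varphi(y_n)$ for every convex function $\varphi:\R\to\R$;
\item $x=By$ for some $B\in\BN$;
\item $x=B'y$ for some finite product $B'$ of elementary matrices.
\end{itemize}
We then write $x\prec y$.

\begin{theorem}\label{thm:relax}
For all $u,v\in\R^N$ and every diagonal matrix $D$ with diagonal entries in $(0,1)$,
\[
\max_{B\in\BN}J(B)=\max_{P\in\PN}J(P).
\]
\end{theorem}

\begin{proof}
Let $B\in\BN$, let $x$ solve $x=B(Dx+v)$ and put $y:=Dx+v$.
Since $x\prec y$, we have $x=B'y$ for a product $B'$ of elementary matrices with parameters $t_1,\ldots,t_k$.
Then $x$ is also the solution of $x=B'(Dx+v)$, so that $J(B')=\langle u,x\rangle=J(B)$.

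Let one parameter $t_i$ vary in $[0,1]$, the others being fixed.
The matrix $B'$ stays in $\BN$, and it is the sum of a constant matrix and of $t_i$ times a matrix of rank at most one.
The two matrices in the formula
\[
J(B')=-\det\begin{pmatrix}\I-B'D&B'v\\ u^\top&0\end{pmatrix}\Big/\det(\I-B'D)
\]
depend on $t_i$ in the same way.
Both determinants are thus affine in $t_i$, and the second one does not vanish on $[0,1]$.
Hence $J(B')$ is monotone in $t_i$, and we can replace $t_i$ by $0$ or $1$ without decreasing it.
Once this is done for $i=1,\ldots,k$, the matrix $B'$ is a permutation matrix.
\end{proof}

\begin{remark}
Theorem~\ref{thm:relax} does not guarantee the success of gradient methods on $\BN$.
Appendix~\ref{app:local} gives a strict local maximum which is not global.
\end{remark}

We can relax the problem further by letting each layer act during only a part of the period.
We say that a pair $(x,y)\in\R^N\times\R^N$ is \emph{$T$-admissible} if $x\prec y$ and if, for every $n$, there is $t_n\in[0,T]$ such that
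\[
y_n=c_n+e^{-a_nt_n}(x_n-c_n).
\]

\begin{lemma}\label{lem:adm}
The gain $W(T)$ is the maximum of $\langle p,x-y\rangle$ over the $T$-admissible pairs.
In particular, $W$ is non-decreasing.
\end{lemma}

\begin{proof}
The solutions of~\eqref{eq:per} are admissible.
Conversely, let $(x,y)$ be admissible.
If $t_n=0$, we replace $(x_n,y_n,t_n)$ by $(c_n,c_n,T)$, which affects neither the relation $x\prec y$ nor $\langle p,x-y\rangle$.
We may thus assume that $\delta_n:=e^{-a_nt_n}\in[d_n,1)$ for all $n$.
By Theorem~\ref{thm:relax}, applied with $\delta_n$ in place of $d_n$, the value $\langle p,x-y\rangle$ is at most the gain of some permutation $\sigma$ for the coefficients $\delta_n$.
This gain is $\sum_np_n(\hat x_n-\hat x_{\sigma(n)})$, where
\begin{equation}\label{eq:rows}
\hat x_{\sigma(n)}-\delta_n\hat x_n=(1-\delta_n)c_n,\qquad n=1,\ldots,N.
\end{equation}

We now change the $\delta_n$ into the $d_n$, one at a time, without decreasing the gain.
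If $\sigma(n)=n$, the gain does not depend on $\delta_n$.
Otherwise, let $\delta_n$ vary in $[d_n,1]$.
Up to its sign, the determinant of~\eqref{eq:rows} is the product of the numbers $1-\prod_{i\in E}\delta_i$ over the cycles $E$ of $\sigma$, so it does not vanish.
Only one equation involves $\delta_n$.
By Cramer's rule, the gain is a quotient of two affine functions of $\delta_n$, and it is maximal at $\delta_n=d_n$ or at $\delta_n=1$.
In the second case $\hat x_{\sigma(n)}=\hat x_n$, and the gain is unchanged if we remove $n$ from its cycle, make it a fixed point and set $\delta_n=d_n$.
After $N$ steps we obtain a permutation for the coefficients $d_n$, whose gain is at most $W(T)$.
\end{proof}

\subsection{Some technical lemmas}\label{sec:tech}

Consider the periodic regime of a permutation $\sigma$.
Layer $n$ is \emph{rising} if $y_n>x_n$ and \emph{falling} if $y_n<x_n$.
Let $L_n$ be the interval with endpoints $x_n$ and $y_n$.

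\begin{lemma}\label{lem:forest}
There exists a forest $F$ on $\{1,\ldots,N\}$ with the following properties.
Each edge $e=(i,j)$ joins a rising layer $i$ to a falling layer $j$ and carries an interval $Q_e\subset L_i\cap L_j$.
For each rising or falling layer $n$, the intervals carried by the edges incident to $n$ form a partition of $L_n$.
Consequently,
\begin{equation}\label{eq:forest}
W(P,T)=\sum_{e=(i,j)\in F}(p_j-p_i)|Q_e| .
\end{equation}
\end{lemma}

\begin{proof}
Along a cycle of $\sigma$, the segments oriented from $x_n$ to $y_n$ and labelled by $n$ form a closed walk on $\R$.
Discard the segments of length zero.
If some segments remain, two consecutive ones have opposite orientations, and the shorter of them is contained in the longer (ties are broken arbitrarily).
Join their labels by an edge carrying the shorter segment, delete this segment, and cut it off the longer one.
We obtain a closed walk with fewer segments, and we repeat until none is left.

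Each edge has an endpoint which receives no later edge.
The earliest edge of a circuit could not have this property, so the graph is a forest.
The partition property holds by construction.
It gives~\eqref{eq:forest}, since $x_n-y_n$ equals $-|L_n|$ for a rising layer and $|L_n|$ for a falling one.
\end{proof}

Let now $\rho>1$, $m:=\lceil\rho\rceil$ and $T':=T/\rho$.
For a rising or falling layer $n$, let $L_n[s,t]$ be the part of $L_n$ covered between the times $s$ and $t$ of the period.
We cover $L_n$ by $m$ \emph{windows} of duration $T'$:
\[
L_n^k:=L_n[(k-1)T',kT']\quad(1\le k<m),\qquad L_n^m:=L_n[T-T',T].
\]
The next lemma rests on the fact that the speed $|\dot X|$ of a solution of~\eqref{eq:ode} is non-increasing in time.

\begin{lemma}\label{lem:match}
Let $i$ be rising, $j$ be falling, and let $Q\subset L_i\cap L_j$ be an interval.
There exists a permutation $\pi$ of $\{1,\ldots,m\}$ such that
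\begin{equation}\label{eq:match}
\sum_{k=1}^m\big|Q\cap L_i^k\cap L_j^{\pi(k)}\big|\ge\frac{|Q|}{\rho}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Case $m=2$.}
For $n\in\{i,j\}$, let $O_n:=L_n^1\cap L_n^2$.
This interval is covered in time $(2-\rho)T'$, and $L_n\setminus L_n^1$ is covered afterwards in time $(\rho-1)T'$.
Hence $(2-\rho)|L_n\setminus L_n^1|\le(\rho-1)|O_n|$.
It follows that there is $k_n\in\{1,2\}$ such that
\begin{equation}\label{eq:miss}
(2-\rho)\,|Q\setminus L_n^{k_n}|\le(\rho-1)\,|Q\cap O_n| .
\end{equation}
Indeed, either $Q$ is contained in a window, which we choose, or $Q\supset O_n$ and we take $k_n=1$.

Put $\omega:=|Q\cap O_i|+|Q\cap O_j|$.
Summed over the two permutations, the left-hand side of~\eqref{eq:match} equals $\int_Q(1+\mathbf 1_{O_i})(1+\mathbf 1_{O_j})\ge|Q|+\omega$.
This proves the result if $\omega\ge\frac{2-\rho}{\rho}|Q|$.
Otherwise $\rho<2$, and~\eqref{eq:miss} yields
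\[
\big|Q\cap L_i^{k_i}\cap L_j^{k_j}\big|\ge|Q|-\frac{\rho-1}{2-\rho}\,\omega\ge\frac{|Q|}{\rho},
\]
so that the permutation with $\pi(k_i)=k_j$ is suitable.

\emph{Case $m\ge3$.}
Let $f:=\rho-m+1\in(0,1]$.
We partition $L_n$ into $Z_n^k:=L_n^k$ for $k<m$ and $Z_n^m:=L_n[(m-1)T',T]\subset L_n^m$.
The last piece is covered in time $fT'$, so $|Z_n^m|\le f|Z_n^{m-1}|$.
Define $M_{kl}:=|Q\cap Z_i^k\cap Z_j^l|$.
The entries of $M$ add up to $|Q|$.

Call a row or a column \emph{full} if all its entries are positive.
If row $k$ is full, the interval $Q\cap Z_i^k$ meets $Z_j^1$ and $Z_j^m$, hence it contains $Z_j^{m-1}$.
Therefore $M_{k,m}\le fM_{k,m-1}$, and $M_{k,m-1}$ is the only positive entry of its column.
In particular, at most one row is full.
The symmetric statements hold for columns.

Let $\Theta_{kl}:=1$ if $M_{kl}>0$ and $\Theta_{kl}:=0$ otherwise, with the following exceptions.
If row $k$ is full, set $\Theta_{k,m-1}:=1+f$ and $\Theta_{k,m}:=0$.
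If column $l$ is full, set $\Theta_{m-1,l}:=1+f$ and $\Theta_{m,l}:=0$.
When both exceptions occur, we have $k\ne m-1$ and $l\ne m-1$, so the two raised entries are distinct and differ from the cancelled ones.
In all cases, $\sum_{k,l}\Theta_{kl}M_{kl}\ge|Q|$.

The sum of $\Theta$ along a full row or column is at most $m-1+f=\rho$.
Any other row or column contains either a single non-zero entry $1+f$, or at most $m-1$ non-zero entries equal to $1$.
Thus all row and column sums of $\Theta/\rho$ are at most $1$.
A non-negative matrix with this property is bounded entrywise by a convex combination of permutation matrices~\cite[2.A.2 and 2.C.1]{Marshall2011}.
One of these permutations satisfies $\sum_kM_{k,\pi(k)}\ge|Q|/\rho$, which implies~\eqref{eq:match}.
\end{proof}

\subsection{Sharp bounds for a given system}\label{sec:fixed}

We can now prove our first main result.

\begin{theorem}\label{thm:fixed}
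For every system, every $T>0$ and every $\rho>1$,
\begin{equation}\label{eq:fixed}
\frac{1}{\lceil\rho\rceil}\,G(T)\le G(T/\rho)\le\rho\,G(T).
\end{equation}
For each $\rho$, both constants are the best possible, already among systems with $\lceil\rho\rceil+1$ layers.
\end{theorem}

\begin{proof}
\emph{Upper bound.}
It is the inequality $W(T')\le W(T)$ of Lemma~\ref{lem:adm}.
Moreover, $W$ is bounded by $2N\max_n|p_n|\max_n|c_n|$.
Hence $W(T/\rho)/W(T)\to1$ as $T\to+\infty$ for any system whose gain is not identically zero, such as the one constructed below.
The constant $\rho$ is thus optimal.

\emph{Lower bound.}
Apply Lemma~\ref{lem:forest} to a permutation which is optimal for the period $T$.
For each edge $e$, let $\pi_e$ be given by Lemma~\ref{lem:match} with $Q=Q_e$.
Choose a root in each tree of $F$.
For $r\in\{1,\ldots,m\}$, there is a unique labelling $k_r$ of the layers which equals $r$ at the roots and satisfies $k_r(j)=\pi_e(k_r(i))$ on every edge $e=(i,j)$.
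For each layer $n$, the map $r\mapsto k_r(n)$ is a bijection of $\{1,\ldots,m\}$.

Let $F^+$ be the set of edges $(i,j)$ with $p_j>p_i$.
Averaging over $r$ and using~\eqref{eq:forest} and~\eqref{eq:match}, we find a labelling $k$ such that the intervals $Q'_e:=Q_e\cap L_i^{k(i)}\cap L_j^{k(j)}$ satisfy
\begin{equation}\label{eq:kept}
\sum_{e=(i,j)\in F^+}(p_j-p_i)|Q'_e|\ge\frac{W(T)}{m\rho}.
\end{equation}

For a rising or falling layer $n$, let $U_n\subset L_n^{k(n)}$ be the disjoint union of the $Q'_e$ over the edges of $F^+$ incident to $n$.
Let $y'_n$ be the point of the window $L_n^{k(n)}$ which is reached last, and let $x'_n$ be the point of this window at distance $|U_n|$ from $y'_n$.
Equation~\eqref{eq:ode} leads from $x'_n$ to $y'_n$ in time at most $T'$.
For the other layers, set $x'_n=y'_n=c_n$.

Let $\varphi$ be convex.
If $i$ is rising, $[x'_i,y'_i]$ is the highest subset of its window with measure $|U_i|$.
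If $j$ is falling, $[y'_j,x'_j]$ is the lowest subset of its window with measure $|U_j|$.
Since $\varphi'$ is non-decreasing,
\[
\varphi(y'_i)-\varphi(x'_i)\ge\int_{U_i}\varphi',\qquad
\varphi(y'_j)-\varphi(x'_j)\ge-\int_{U_j}\varphi'.
\]
In the sum of the right-hand sides over all layers, each $Q'_e$ with $e\in F^+$ appears once with each sign.
Hence $x'\prec y'$, and $(x',y')$ is $T'$-admissible.
Since $\langle p,x'-y'\rangle$ is the left-hand side of~\eqref{eq:kept}, Lemma~\ref{lem:adm} gives $W(T')\ge W(T)/(m\rho)$, that is, $G(T')\ge G(T)/m$.

\emph{Optimality of the lower bound.}
Fix $\ell\in(m-1,\rho)$, and let $\lambda>1$ and $\epsilon\in(0,1)$.
Consider the layers $0,1,\ldots,m$ defined, for the period $T$, by
\begin{equation}\label{eq:example}
(c_0,p_0,d_0)=(0,0,\lambda^{-\ell}),\qquad
(c_j,p_j,d_j)=(\lambda^j,-\lambda^{-j},1-\epsilon)\quad(1\le j\le m).
\end{equation}
All periodic states lie in $[0,\lambda^m]$.
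For the cycle $(0\ 1\ \cdots\ m)$, we have $x_1=y_0\le\lambda^{m-\ell}\le\lambda$, and by induction $x_j\le\lambda^{j-1}$ for $j\ge2$.
Layer $j\ge1$ contributes $p_j(x_j-y_j)=\epsilon(1-\lambda^{-j}x_j)$.
As $-1<m-1-\ell<0$, we obtain
\begin{equation}\label{eq:slow}
W(T)\ge m\epsilon\,(1-\lambda^{m-1-\ell}).
\end{equation}

For the period $T'$, the coefficients $d_n$ become $\lambda^{-\ell/\rho}$ and $1-\epsilon'$, where $\epsilon':=1-(1-\epsilon)^{1/\rho}$.
Consider any cycle of length at least two, and let $j$ be its largest element.
We have $y_j\ge\epsilon'\lambda^j$, and each layer multiplies the state by at least its coefficient.
All states of the cycle are therefore at least $\epsilon'(1-\epsilon')^m\lambda^{j-\ell/\rho}$.
For fixed $\epsilon$ and large $\lambda$, this exceeds $\lambda^{j-1}$, because $\ell<\rho$.
Then all the layers of the cycle other than $j$ are falling.

If the cycle avoids $0$, its gain is $\sum_{i\ne j}(p_i-p_j)(x_i-y_i)<0$, since the displacements add up to zero.
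If it contains $0$, then layer $j$ contributes at most $\epsilon'$ and the other layers contribute $p_i(x_i-y_i)\le0$.
Thus $W(T')\le\epsilon'$, and by~\eqref{eq:slow},
\[
\limsup_{\lambda\to+\infty}\frac{G(T')}{G(T)}\le\frac{\rho\,\epsilon'}{m\,\epsilon}.
\]
The right-hand side tends to $1/m$ as $\epsilon\to0$.
\end{proof}

\subsection{Sharp bounds in the limit of many layers}\label{sec:fine}

In applications, the layers discretize a continuous medium.
A \emph{profile} is a Riemann integrable function $\theta=(a,b,w):[0,1]\to\R^3$ with $\inf a>0$.
We denote by $W_N$ and $G_N$ the optimal gains of the system whose $n$-th layer is $\theta\big((n-\frac12)/N\big)$.

\begin{theorem}\label{thm:fine}
For every profile and every $T>0$, the limit $G_\infty(T):=\lim_{N\to+\infty}G_N(T)/N$ exists.
For every $\rho>1$,
\begin{equation}\label{eq:fine}
\frac{\rho}{\lceil\rho\rceil}\,G_\infty(T)\le G_\infty(T/\rho)\le\rho\,G_\infty(T).
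\end{equation}
For each $\rho$, both constants are the best possible, already among step profiles with constant $a$.
In particular, the inequality $G_\infty(T/\rho)\ge G_\infty(T)$ holds for all profiles if and only if $\rho$ is an integer.
\end{theorem}

\begin{proof}
Fix integers $m,K\ge1$, and let $\sigma$ be optimal for the $K$-layer system and the period $T$.
Take $m$ copies $(k,1),\ldots,(k,m)$ of each layer $k$ of this system.
Send $(k,r)$ to $(k,r+1)$ if $r<m$, and $(k,m)$ to $(\sigma(k),1)$.
With the period $T/m$, the activities follow the same trajectories as before, so this group of $mK$ layers gains $W_K(T)$ per period.

Divide $[0,1]$ into $K$ equal intervals, and let $\theta^K$ be the step profile equal on each of them to the value of $\theta$ at its midpoint.
The $N$-layer system of $\theta^K$ contains $\lfloor N/(mK)\rfloor$ disjoint groups as above.
We leave its other layers fixed, and use the same permutation for the $N$-layer system of $\theta$.
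The estimate of Appendix~\ref{app:lip} and the convergence of Riemann sums give
\[
\liminf_{N\to+\infty}\frac{W_N(T/m)}{N}\ge\frac{W_K(T)}{mK}-\Lambda\int_0^1\|\theta-\theta^K\|,
\]
where $\Lambda$ does not depend on $K$.
The integral tends to zero as $K\to+\infty$, since $\theta$ is Riemann integrable.
Hence
\[
\liminf_{N\to+\infty}\frac{W_N(T/m)}{N}\ge\frac1m\limsup_{K\to+\infty}\frac{W_K(T)}{K}.
\]
The case $m=1$ shows that $W_\infty(T):=\lim_NW_N(T)/N$ exists.
This function is bounded, and it is non-decreasing by Lemma~\ref{lem:adm}.
For $m=\lceil\rho\rceil$, we get
\[
W_\infty(T)\ge W_\infty(T/\rho)\ge W_\infty(T/m)\ge W_\infty(T)/m,
\]
which is~\eqref{eq:fine}.
The optimality of the upper constant follows by letting $T\to+\infty$, as in Theorem~\ref{thm:fixed}.

For the lower constant, consider the step profile taking the $m+1$ values~\eqref{eq:example} on intervals of equal length, with $\epsilon:=1-\lambda^{-\ell}$.
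Its rate $a$ is constant.
Let $N$ be a multiple of $m+1$.
By~\eqref{eq:slow},
\[
(m+1)\,W_\infty(T)\ge m\,(1-\lambda^{-\ell})(1-\lambda^{m-1-\ell}).
\]
Define $\psi:=\lambda^{-1}$ on $[0,\lambda]$ and $\psi:=\lambda^{-j}$ on $(\lambda^{j-1},\lambda^j]$ for $2\le j\le m$.
For the period $T'=T/\rho$ and any permutation, $x$ is a rearrangement of $y$, so that
\[
W(P,T')=\sum_{n=1}^N\int_{y_n}^{x_n}\big(p_n+\psi(s)\big)\,\mathrm ds .
\]
A layer of type $j\ge1$ either rises below $\lambda^j$, where $p_n+\psi\ge0$, or falls above $\lambda^j$, where $p_n+\psi\le0$, or does not move.
Its term is therefore non-positive.
For a layer of type $0$, we have $x_n=\lambda^{\ell/\rho}y_n$.
Let $j\ge1$ be the smallest index with $y_n\le\lambda^j$.
The part of the integral below $\lambda^j$ is at most $1$, and the part above is at most $\lambda^{-j-1}x_n\le\lambda^{\ell/\rho-1}$.
Thus
\[
(m+1)\,W_\infty(T')\le1+\lambda^{\ell/\rho-1}.
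\]
Together with~\eqref{eq:fine}, these estimates show that $G_\infty(T')/G_\infty(T)\to\rho/m$ as $\lambda\to+\infty$.
\end{proof}

\begin{remark}\label{rem:sup}
Letting $\rho\to+\infty$ in the left inequality of~\eqref{eq:fine} gives $\lim_{T\to0}G_\infty(T)=\sup_{T>0}G_\infty(T)$.
This weak form of the flashing effect holds for every profile.
We see next that it can fail for a finite number of layers.
\end{remark}

\subsection{Short periods}\label{sec:short}

We return to a fixed system.
For a non-empty set $E$ of layers, define
\[
a_E:=\sum_{n\in E}a_n,\qquad (c_E,p_E):=\frac1{a_E}\sum_{n\in E}a_n(c_n,p_n).
\]
A partition $\Pi$ of $\{1,\ldots,N\}$ is called \emph{optimal} if it maximizes $V(\Pi):=\sum_{E\in\Pi}a_Ec_Ep_E$.

\begin{theorem}\label{thm:short}
On some interval $(0,T_0)$, the function $G$ coincides with a function which is analytic at $0$, and $G'(0)\ge0$.
We have $G'(0)>0$ if and only if some optimal partition has a block $E$ for which the points $(c_n,p_n)$, $n\in E$, are not collinear.
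\end{theorem}

\begin{proof}
Consider a cycle $E$ of a permutation, numbered $1,\ldots,k$ in the order of visit.
Put $\tilde c_n:=c_n-c_E$ and $\tilde p_n:=p_n-p_E$.
Let $X$ be the $kT$-periodic state of an activity following this cycle, and let $\bar X_j$ be its mean during the stay in layer $j$.
Integrating~\eqref{eq:ode} over the cycle gives $\sum_ja_j\bar X_j=a_Ec_E$.
Since $\dot X$ is bounded independently of $T$, it follows that $X=c_E+O(T)$, and that $\dot X=a_j\tilde c_j+O(T)$ in layer $j$.
Using $\sum_ia_i\tilde c_i=0$, we obtain
\[
\bar X_j=X(0)+\frac T2\Big(\sum_{i<j}a_i\tilde c_i-\sum_{i>j}a_i\tilde c_i\Big)+O(T^2).
\]
As $\sum_ja_j\tilde p_j=0$, the contribution of the cycle to $J_{av}$ is
\[
\sum_ja_jp_j\bar X_j=a_Ec_Ep_E+T\,\Omega+O(T^2),\qquad
\Omega:=\frac12\sum_{i<j}a_ia_j(\tilde c_i\tilde p_j-\tilde c_j\tilde p_i).
\]

Each function $J_{av}(P,\cdot)$ is a quotient of entire functions and is bounded for $T>0$, hence it is analytic at $0$.
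One of these finitely many functions dominates the others on some interval $(0,T_0)$.
Consequently, $G'(0)$ is the largest sum of the numbers $\Omega$, taken over the optimal partitions and the cyclic orders of their blocks.

Reversing a cycle changes the sign of $\Omega$, so every block has an order with $\Omega\ge0$.
If the points of the block are collinear, the vectors $(\tilde c_n,\tilde p_n)$ are parallel and $\Omega=0$ for every order.
Otherwise, two of these vectors are independent.
Placing them consecutively and exchanging them modifies $\Omega$.
Hence some order has $\Omega\ne0$, and this order or its reverse has $\Omega>0$.
\end{proof}

\begin{remark}\label{rem:invol}
Solving~\eqref{eq:per} for a transposition $(i\ j)$ shows that its gain per unit time is
\[
\frac{2(p_j-p_i)(c_i-c_j)}{T\coth(a_iT/2)+T\coth(a_jT/2)},
\]
and the denominator increases with $T$.
In an optimal permutation, every cycle has a non-negative gain.
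Hence, if an involution is optimal for the period $T$, then $G(T')\ge G(T)$ for all $T'<T$.
Failures of the flashing effect are thus due to cycles of length at least three.
\end{remark}

\section{Application to algal production}\label{sec:algae}

We now show that such cycles do occur at short laps in a raceway pond.

\subsection{Biological dynamics}

We use the reduction of the Han model~\cite{Han2002} adopted in~\cite{BLS}.
Under a light intensity $I$, the fraction $C$ of inhibited photosystems and the net growth rate $\mu$ satisfy
\[
\dot C=-\alpha C+\beta,\qquad \mu=\gamma\,(1-C)-R.
\]
With $s:=\tau_H\sigma_HI$ and $\kappa:=k_d/(\tau_Hk_r)$, the coefficients read
\[
\beta=k_r\kappa\,\frac{s^2}{1+s},\qquad \alpha=k_r+\beta,\qquad \gamma=\frac{k_H}{\tau_H}\,\frac{s}{1+s}.
\]
Here $k_r,k_d,k_H,\tau_H,\sigma_H$ are positive constants and $R$ is the respiration rate.
The layers receive intensities $I_1>\cdots>I_N>0$, and they form a system with $(a_n,b_n,w_n)=(\alpha_n,\beta_n,-\gamma_n)$.
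The growth rate, averaged over time and layers and maximized over the permutations, is
\[
\bar\mu_N^*(T)=\frac1N\sum_{n=1}^N\gamma_n(1-c_n)-R+\frac{G(T)}{N}.
\]

For a set $E$ of layers, let $\bar\alpha_E$ and $\bar\gamma_E$ be the arithmetic means of $\alpha_n$ and $\gamma_n$ over $E$, and put $g(E):=k_r\bar\gamma_E/\bar\alpha_E$.
Then
\begin{equation}\label{eq:han}
p_E=-\frac{g(E)}{k_r},\qquad c_E=1-\frac{k_r}{\bar\alpha_E},\qquad
V(\Pi)+\sum_{n=1}^N\gamma_n=\sum_{E\in\Pi}\#E\;g(E).
\end{equation}
Thus $g(E)$ is the gross growth rate of algae cycling infinitely fast through $E$.
For a single layer,
\begin{equation}\label{eq:haldane}
g(\{n\})=\frac{k_r\gamma_n}{\alpha_n}=\frac{k_H}{\tau_H}\,\frac{s_n}{1+s_n+\kappa s_n^2}.
\end{equation}
This expression increases with $s_n$ as long as $s_n\le\kappa^{-1/2}$, in which case we call the layer \emph{light-limited}.

\subsection{Failure of the flashing effect for short laps}

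\begin{theorem}\label{thm:han}
Let $\nu:=\lceil N/2\rceil$.
Assume that layer $\nu$ is light-limited and that
\begin{equation}\label{eq:crit}
g(\{\nu\})<g(\{1,\ldots,N\}).
\end{equation}
Then $\bar\mu_N^*$ is strictly increasing on some interval $(0,T_0)$.
\end{theorem}

\begin{proof}
Since $\alpha$ increases with $s$, we can write $\gamma=\Phi(\alpha)$.
The derivative $\Phi'(\alpha)=k_H/\big(k_d\,s(s+2)\big)$ is decreasing, so $\Phi$ is strictly concave.
By Jensen's inequality, $g(E)\le k_r\Phi(\bar\alpha_E)/\bar\alpha_E$.
As layer $\nu$ is light-limited, the monotonicity of~\eqref{eq:haldane} gives
\begin{equation}\label{eq:dark}
\bar\alpha_E\le\alpha_\nu\quad\Longrightarrow\quad g(E)\le g(\{\nu\}).
\end{equation}

Let $\Pi$ be an optimal partition.
Merging two blocks $E$ and $E'$ changes $V$ by
\[
-\frac{a_Ea_{E'}}{a_E+a_{E'}}(c_E-c_{E'})(p_E-p_{E'}),
\]
which must be non-positive, as in~\cite{Rayo2010}.
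By~\eqref{eq:han}, any two blocks thus satisfy
\begin{equation}\label{eq:order}
\bar\alpha_E>\bar\alpha_{E'}\quad\Longrightarrow\quad g(E)\le g(E').
\end{equation}

Suppose that all blocks have at most two elements.
Those meeting $\{1,\ldots,\nu-1\}$ cover at most $2(\nu-1)<N$ layers.
Hence some block $E'$ is contained in $\{\nu,\ldots,N\}$, and $\bar\alpha_{E'}\le\alpha_\nu$.
Every block $E$ then satisfies $g(E)\le g(\{\nu\})$.
This follows from~\eqref{eq:dark} if $\bar\alpha_E\le\alpha_\nu$, and otherwise from~\eqref{eq:order} and from~\eqref{eq:dark} applied to $E'$.
By~\eqref{eq:han} and~\eqref{eq:crit}, the partition with a single block is then strictly better than $\Pi$, a contradiction.

Some block therefore has at least three layers.
If their points $(c_n,p_n)=(1-k_r/\alpha_n,-\gamma_n/\alpha_n)$ were on a line, multiplying its equation by $\alpha_n$ would show that the points $(\alpha_n,\gamma_n)$ are also on a line.
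This is excluded by the strict concavity of $\Phi$.
We conclude with Theorem~\ref{thm:short}.
\end{proof}

\subsection{Parameter settings and examples}

With the Beer--Lambert law, $I_n=I_s\,q^{(n-1/2)/N}$, where $I_s$ is the surface intensity and $q\in(0,1)$ is the fraction of light reaching the bottom.
These layers come from a continuous profile, so Theorems~\ref{thm:fixed} and~\ref{thm:fine} both apply.

If $N\ge3$ is odd, $s_\nu$ is the geometric mean of the $s_n$, which is smaller than their arithmetic mean.
As $I_s\to0$, the quantity $\tau_Hg(E)/k_H$ is equivalent to the arithmetic mean of $s_n$ over $E$.
Hence, for every odd $N\ge3$ and every $q$, Theorem~\ref{thm:han} applies when $I_s$ is small enough.

It also applies at realistic intensities.
Take the values of~\cite{BLS}, namely $k_r=6.8\cdot10^{-3}\,\mathrm{s}^{-1}$, $k_d=2.99\cdot10^{-4}$, $\tau_H=0.25\,\mathrm{s}$ and $\sigma_H=0.047\,\mathrm{m}^2\,\mu\mathrm{mol}^{-1}$, so that $\kappa^{-1/2}\approx2.38$.
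The flashing effect is illustrated there with $N=7$ and $q=0.1\%$.
Table~\ref{tab} shows two intensities for which both assumptions of Theorem~\ref{thm:han} hold in this setting.

\begin{table}[htbp]
\caption{Criterion~\eqref{eq:crit} for $N=7$ and $q=0.1\%$, with $g$ in units of $k_H/\tau_H$.}
\label{tab}
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$I_s$ ($\mu\mathrm{mol}\,\mathrm{m}^{-2}\,\mathrm{s}^{-1}$) & $s_4$ & $g(\{4\})$ & $g(\{1,\ldots,7\})$\\
\hline
500 & 0.186 & 0.156 & 0.254\\
\hline
1000 & 0.372 & 0.266 & 0.300\\
\hline
\end{tabular}
\end{center}
\end{table}

Theorem~\ref{thm:han} does not quantify the initial increase, which can be too small to be seen on a plot.
As a numerical indication, for $N=3$, $q=0.1\%$ and $I_s=500$, the ratio $G(T)/G(0)$ is approximately $1.000$, $1.006$ and $0.958$ for $T=1$, $25$ and $100$ seconds.

\section{Conclusion}\label{sec:conclusion}

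We have obtained the best constants comparing the optimal gains of a linear periodic allocation problem at two different periods.
For a given system, a speed-up by $\rho$ retains at least a fraction $1/\lceil\rho\rceil$ of the gain.
In the limit of many layers it retains at least $\rho/\lceil\rho\rceil$, so that only integer speed-ups are safe for all profiles.
We have also shown that blending the layers never outperforms the best permutation.

In the reduced Han model, under the assumptions of Theorem~\ref{thm:han}, arbitrarily short laps are not optimal for a fixed number of layers.
By Remark~\ref{rem:sup}, they are asymptotically optimal in the limit of many layers.
We do not know whether $G_\infty$ is monotone for the Han model with the Beer--Lambert law.
It also remains to find the best constants in~\eqref{eq:fixed} within this family, since our extremal systems require data spread over many orders of magnitude.

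\appendix

\section{Dependence of the gain on the data}\label{app:lip}

Fix $T>0$ and a compact box in $(0,+\infty)\times\R^2$.
Consider two systems with layers $\theta_n$ and $\tilde\theta_n$ in this box, and mark with a tilde the quantities attached to the second one.
We claim that, for every $P\in\PN$,
\[
|W(P,T)-\tilde W(P,T)|\le\Lambda\sum_{n=1}^N\|\theta_n-\tilde\theta_n\|,
\]
where $\Lambda$ depends only on $T$ and on the box.

On the box, $d_n,p_n,u_n,v_n$ are bounded Lipschitz functions of $\theta_n$, and $d_n\le d_{\max}$ for a constant $d_{\max}<1$.
The periodic states are uniformly bounded by Subsection~\ref{sec:gain}.
Subtracting the equations~\eqref{eq:per} gives
\[
x-\tilde x=PD(x-\tilde x)+P\big((D-\tilde D)\tilde x+v-\tilde v\big),
\]
so that, in the $\ell^1$ norm,
\[
(1-d_{\max})\|x-\tilde x\|_1\le\|(D-\tilde D)\tilde x\|_1+\|v-\tilde v\|_1 .
\]
The claim now follows from $W(P,T)=\langle u,x\rangle-\langle p,v\rangle$.

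\section{A non-global local maximum of the relaxed problem}\label{app:local}

Let $N=3$, $D=\frac12\mathcal I_3$, $u=(4,5,0)^\top$ and $v=(0,0,1)^\top$, and let $P$ be the matrix of the cycle $(1\ 2\ 3)$.
Differentiating $x=B(Dx+v)$ shows that the differential of $J$ at $P$ is $H\mapsto\langle z,Hy\rangle$, where $y=Dx+v$ and $z=u+DP^\top z$.
Here
\[
x=Py=\tfrac17(8,4,2)^\top,\qquad z=\tfrac17(52,48,26)^\top.
\]
Both vectors have strictly decreasing entries.
By the rearrangement inequality, $\langle z,(P'-P)y\rangle<0$ for every permutation matrix $P'\ne P$.
Since $\mathcal B_3$ is the convex hull of the permutation matrices, there is $\eta>0$ such that $\langle z,(B-P)y\rangle\le-\eta\|B-P\|$ for all $B\in\mathcal B_3$.
Hence $P$ is a strict local maximum of $J$ on $\mathcal B_3$.
It is not global, since $J(P)=52/7$ and $J(P^{-1})=56/7$.

\end{document}
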